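# The excess over the Debye law in scalar Euclidean random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the low-frequency modes of the scalar Euclidean random matrix model of a glass. The particles are Poisson distributed, at any fixed density in dimension $D\ge3$, and are joined by positive springs decaying like $\exp(-r^\nu)$ with $0<\nu<D$. Gaussian springs are included. We prove that the integrated density of states $N(\omega)$ equals the number of plane waves per particle whose Brillouin frequency is below $\omega$, up to $O(\omega^{2D-\varepsilon})$. The Brillouin frequency is defined as a centroid of the dynamic structure factor. We also prove that it always bends below the linear law at small momenta. In three dimensions $N(\omega)=A\omega^3+B\omega^5+O(\omega^{6-\varepsilon})$, where $A$ is Debye's constant and $B$ obeys a universal positive lower bound. Thus, in the integrated sense, the density of states has an $\omega^4$ excess at every density, and the sound branch accounts for all of it.

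## I. Introduction

At long wavelengths a glass responds as an elastic continuum, and Debye's count of its sound waves predicts a density of states (DOS) $g(\omega)\propto\omega^2$. The measured DOS is larger, and the origin of the additional modes is still debated. The main facts are the following.

1. The ratio $g(\omega)/\omega^2$ rises above the Debye level and has a maximum, the Boson peak. It is also seen as a hump in the specific heat divided by $T^3$ (Zeller and Pohl 1971, Buchenau *et al.* 1986).
2. At similar frequencies the Brillouin peak falls below the line $\omega=cp$ (Monaco and Giordano 2009). A softening of order $p^3$, inserted in Debye's count, gives an excess proportional to $\omega^4$.
3. Computer glasses also have quasi-localized modes, whose DOS is again proportional to $\omega^4$ (Lerner *et al.* 2016). Lerner and Bouchbinder (2026) separate the two contributions numerically, by comparing the DOS with the count of plane waves along the measured dispersion curve.

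In a crystal that count follows from Bloch's theorem. In a disordered solid the momentum does not label the modes, and the accuracy of the count is not obvious. Two lines of theoretical work bear on the question.

- Euclidean random matrices (Mézard *et al.* 1999) describe harmonic vibrations around random positions. Grigera *et al.* (2001) resummed the expansion in the inverse density for Gaussian springs. They found a nearly Debye spectrum, followed by an excess outside the region of linear dispersion. Their approximation loses the Debye behavior at low density, and its $p^2$ damping was later corrected to $p^4$ (Ganter and Schirmacher 2010, Grigera *et al.* 2010). An improved resummation gives an $\omega^4$ excess, which was attributed to quasi-localized modes (Vogel and Fuchs 2023), but diagonalization shows no such modes (Baumgärtel *et al.* 2024). For random masses, Gurarie and Altland (2005) obtained an excess from the perturbative shift of the dispersion relation.
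- Homogenization theory works at fixed disorder. For lattice models the leading Debye term follows from local limit theorems (Barlow and Hambly 2009). Optimal bounds on the non-affine displacements are known on lattices (Gloria and Otto 2011, Gloria *et al.* 2015) and on Poisson graphs, where low eigenvalues are known with a relative error of first order in $\omega$ (Armstrong and Venkatraman 2023a,b). Approximate Bloch waves exist, with relative accuracy about $p^{D/2}$ (Benoit and Gloria 2019, Duerinckx and Gloria 2023). In *periodic* scalar media the first dispersive correction has a definite sign (Conca *et al.* 2006).

The excess is a relative correction of order $\omega^2$, so in three dimensions an accuracy $p^{3/2}$ does not resolve it. Here we count the modes with relative error $\omega^{D-\varepsilon}$, essentially the square of that accuracy. The gain comes from estimating each scattering amplitude between two long waves separately, and then counting signs of eigenvalues instead of locating them. To our knowledge, the second term of the integrated DOS had not been proved before for a disordered harmonic solid of this kind in $D\geq 3$. No expansion in the density is used.

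## II. Harmonic approximation

Let $X$ be a Poisson process of density $\rho>0$ on a torus of side $L$ and volume $V=L^D$, with $D\ge3$. Distances are those of the nearest image. The spring function $f$ is radial and measurable, and for some constant $C_0$

$$C_0^{-1}e^{-C_0|x|^\nu}\le f(x)\le C_0\,e^{-|x|^\nu/C_0},\qquad 0<\nu<D. \tag{1}$$

The masses are one and the displacements are collinear, so the Hessian is

$$(Mv)(x)=\sum_{y\in X}f(x-y)\,[v(x)-v(y)].$$

We write $\langle v,w\rangle=\sum_x\overline{v(x)}w(x)$ and $\|v\|^2=\langle v,v\rangle$. The plane waves are $e_p(x)=e^{ip\cdot x}$, with $p\in(2\pi/L)\mathbb Z^D$. Throughout, $\varepsilon>0$ is arbitrarily small. Constants $C$ may depend on $D,\rho,f$ and on the exponents in use, but not on $L$, times or momenta.

A *field* is a function $a(x)=a(x;X)$ of a particle and of the configuration. With $\mathbb E$ the disorder average, set

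$$\mathbb E_0\,a=\frac1{\rho V}\,\mathbb E\sum_{x\in X}a(x),\qquad \|a\|_s=(\mathbb E_0|a|^s)^{1/s}.$$

By Mecke's formula (Last and Penrose 2017), under $\mathbb E_0$ the particle $x$ is uniform and $X\setminus x$ is an independent Poisson process. The matrix $P_t=e^{-tM}$ is symmetric and stochastic, so it contracts every $\|\cdot\|_s$ and the supremum norm.

We study two observables.

- The integrated DOS is $N_L(\omega)=(\rho V)^{-1}\,\mathbb E\,\#\{\text{eigenvalues of }M\text{ in }[0,\omega^2]\}$.
- The one-excitation structure factor, in the eigenvalue domain and without its thermal prefactor, is the probability measure $S_p^L$ defined by
$$F_L(p,t)=\frac{\mathbb E\langle e_p,P_te_p\rangle}{\rho V}=\int e^{-t\lambda}S^L_p(d\lambda).$$

The first moment of $S_p^L$ is the bare dispersion relation $\rho\int f(x)(1-\cos p\cdot x)\,dx\le Cp^2$. Hence, using Jensen's inequality,

$$e^{-Ctp^2}\le F_L\le1,\qquad 0\le-\partial_tF_L\le Cp^2. \tag{2}$$

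**Thermodynamic limit.** $P_t$ is the transition matrix of a walk $Z_t$ with jump rates $f$. Start it from a particle at the origin. The mean total length of its jumps up to time $t$ is at most $Ct$, so it stays within distance $L/4$ with probability tending to one. There its rates differ from those of the infinite system only for jumps longer than $L/4$, which are negligible by (1). The two walks can therefore be coupled up to time $t$ with probability tending to one. In particular the infinite walk does not explode.

It follows that $F_L(p,t)-F(p,t)\to0$ uniformly in $p$, where $F(p,t)=\int e^{-t\lambda}S_p(d\lambda)$ is the average of $e^{ip\cdot Z_t}$ in the infinite system. The mean return probability converges too, so $N_L$ tends to a distribution function $N$ at its continuity points.

In the infinite system $\mathbb E_0$ is the average with a particle added at the origin. Let $\mathcal A$ be the set of stationary fields $a(x)=a(X-x)$ with all moments finite. For fields in $e_p\mathcal A$ put $(w,w')=\mathbb E_0\,\overline{w(0)}w'(0)$. Then

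$$(w,Mw)=\tfrac12\,\mathbb E_0\sum_yf(y)\,|w(y)-w(0)|^2 .$$

The walk defines a self-adjoint semigroup $P_t$ for this scalar product, whose generator equals $-M$ on $e_p\mathcal A$. The measure $S_p$ is the spectral measure of $e_p$. The environment seen from the walk is stationary. For this standard setting see Faggionato *et al.* (2006).

By isotropy we may regard $F$ as an even function of a real variable $p$. We define the *Brillouin frequency* as a centroid:

$$E(p,t)=-\partial_t\log F(p,t)=\frac{\int\lambda\, e^{-t\lambda}S_p(d\lambda)}{\int e^{-t\lambda}S_p(d\lambda)},\qquad \omega_P(p)^2=E(p,p^{-2}).$$

The exponential weight removes the high-frequency background. Without it one would recover the bare dispersion relation.

## III. Non perturbative results

Let $\kappa_D$ be the volume of the unit ball.

**Theorem 1 (counting rule).** *Let $D\ge3$ and $\rho>0$, and let $f$ satisfy (1). There is an even polynomial $\Lambda(p)=c^2p^2-\beta p^4+\cdots$ of degree at most $D+1$, with $c>0$, such that as $p,\omega\to0$*

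$$\omega_P(p)^2=\Lambda(p)+O(p^{D+2-\varepsilon}), \tag{3}$$

$$N(\omega)=\frac{\kappa_D\,p_\omega^D}{(2\pi)^D\rho}+O(\omega^{2D-\varepsilon}). \tag{4}$$

*Here $p_\omega$ is the small positive root of $\Lambda(p)=\omega^2$.*

The coefficients $c$ and $\beta$ are determined by the static response to a uniform strain. Let $\omega_E^2=\rho\int f$ be the mean square frequency of the modes.

**Theorem 2 (softening).** *Under the same assumptions there is a vector field $\phi$ with components in $\mathcal A$ such that*

$$\sum_yf(y-x)\,[\,y+\phi(y)-x-\phi(x)\,]=0\qquad\text{for all }x\in X. \tag{5}$$

*Let $\Delta_y$ be the first component of $y+\phi(y)-\phi(0)$. Let $U$ be the stationary field with $U(0)=\frac12\sum_yf(y)\Delta_y^2$. Then $c^2=\mathbb E_0U$ and*

$$\beta=\frac1{24}\,\mathbb E_0\sum_yf(y)\Delta_y^4+\sup_{a\in\mathcal A}\big[\,2\,\mathrm{Re}\,(a,U-c^2)-(a,Ma)\,\big]. \tag{6}$$

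*In particular*

$$\beta\ \ge\ \frac{D}{2(D+2)}\,\frac{c^4}{\omega_E^2}\ >\ 0. \tag{7}$$

The first term of (6) is present in a Bravais lattice too. The second is $(U-c^2,M^{-1}(U-c^2))$ and measures the spatial fluctuations of the elastic energy. For the random walk $\beta$ is the super-Burnett coefficient, whose relation to such fluctuations is familiar from mode-coupling theory (Ernst *et al.* 1984).

Let $N_{\rm Deb}(\omega)=\kappa_D\,\omega^D/[(2\pi c)^D\rho]$. Solving $\Lambda(p)=\omega^2$ in (4) gives the following consequence.

**Corollary.** *Under the same assumptions,*

$$\frac{N(\omega)}{N_{\rm Deb}(\omega)}=1+\frac{D\beta}{2c^4}\,\omega^2+O(\omega^{3-\varepsilon}),\qquad \frac{D\beta}{2c^4}\ge\frac{D^2}{4(D+2)\,\omega_E^2}. \tag{8}$$

*The ratio attains its maximum, which is larger than one, at a nonzero frequency.*

The last statement holds because the ratio is upper semicontinuous, tends to one from above as $\omega\to0$, and tends to zero as $\omega\to\infty$.

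Section IV bounds the scattering amplitudes between plane waves. Section V proves (3) and Theorem 2. Section VI proves (4).

## IV. Long waves in a finite sample

In this section $L$ is finite and large, all times are at most $L$, and $F$ stands for $F_L$.

### A. Plane waves detect the soft displacements

Fix $0<\delta\le1/10$. For large $t$ put

$$K=t^{-1/2+\delta},\qquad \Pi(v)=\frac1V\sum_{|q|\le K}|\langle e_q,v\rangle|^2 .$$

**Lemma 1.** *For large $t$ there is a field $b$ with nonnegative integer values, satisfying $\|b\|_s\le C_{s,n}t^{-n}$ for all finite $s,n$, such that for every $v$*

$$\|v\|^2\le t^\delta\,\Pi(v)+t^{1-\delta}\langle v,Mv\rangle+t\,\langle v,bv\rangle. \tag{9}$$

*If $v=P_tv_0$, then*

$$\|v\|^2\le 2t^\delta\,\Pi(v)+2t\,\langle v,bv\rangle+2t^{-D}\|v_0\|^2. \tag{10}$$

*Proof.* Choose $\alpha\in(1/D,1/\nu)$ and tile the torus by cubes $Q$ of side $\ell\in[(\log t)^\alpha,2(\log t)^\alpha]$. By (1), springs within a cube or between adjacent cubes are at least $t^{-o(1)}$. Call a cube bad if it is empty or holds more than $\ell^{D+1}$ particles. This has probability at most $Ce^{-\rho\ell^D}$, which is smaller than any power of $t$. If the cube of $x$ is bad or adjacent to a bad cube, let $b(x)$ be the number of particles in it. Otherwise let $b(x)=0$. The moment bounds follow.

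Let $\tilde v$ be the step function equal on each cube to the mean of $v$ over its particles, and to zero on empty cubes. Put $H=\langle v,(M+b)v\rangle$. Then

$$\sum_{x\in X}|v(x)-\tilde v(x)|^2+\sum_{Q,Q'\ \rm adjacent}|\tilde v_Q-\tilde v_{Q'}|^2\le t^{o(1)}H .$$

Here pairs with exactly one empty cube are controlled by $b$, and everything else by the springs.

For a function on the torus write $[w]^2=\sum_Q\sup_Q|w|^2$. A translated cube meets at most $2^D$ cubes, so $[\tilde v(\cdot+h)]\le C\|v\|$. Telescoping along adjacent cubes gives $[\tilde v(\cdot+h)-\tilde v]\le(1+|h|)\,t^{o(1)}H^{1/2}$.

Take a Schwartz function $\vartheta$ of integral one whose Fourier transform is supported in the unit ball. Set $w(x)=\int\vartheta(h)\,\tilde v(x+h/K)\,dh$. This is a combination of plane waves with $|q|\le K$, and

$$[w]\le C\|v\|,\qquad [w-\tilde v]\le t^{o(1)}K^{-1}H^{1/2}.$$

Now write

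$$\|v\|^2=\langle v,w\rangle+\sum_{b(x)=0}\bar v\,(v-w)+\sum_{b(x)>0}\bar v\,(v-w).$$

By Parseval's identity the first term is at most $\ell^{D/2}[w]\,\Pi(v)^{1/2}$. The second is at most $t^{o(1)}K^{-1}H^{1/2}\|v\|$, since the cubes involved hold $t^{o(1)}$ particles each. The third is at most $(\|v\|+[w])H^{1/2}$, by Cauchy–Schwarz in each cube. Thus $\|v\|^2\le t^{o(1)}(\Pi(v)+K^{-2}H)$, which gives (9).

Finally, $t^{1-\delta}\lambda e^{-2t\lambda}\le\frac12e^{-2t\lambda}+t^{-D}$ for all $\lambda\ge0$ when $t$ is large. This turns (9) into (10). ∎

Let $M_z$ be the part of the Hessian due to the springs attached to the particle $z$:

$$\langle v,M_zv\rangle=\sum_yf(y-z)\,|v(y)-v(z)|^2,\qquad \sum_zM_z=2M.$$

Put $d_t(x,z)=\langle P_t\delta_x,M_zP_t\delta_x\rangle^{1/2}$.

**Lemma 2.** *For $100\le s<r$ and every field $W$,*

$$\Big\|\Big(\sum_zP_t(x,z)^2|W(z)|^2\Big)^{1/2}\Big\|_s\le \frac{C\,\|W\|_r}{(1+t)^{0.7}},\qquad \Big\|\Big(\sum_zd_t(x,z)^2|W(z)|^2\Big)^{1/2}\Big\|_s\le \frac{C\,\|W\|_r}{(1+t)^{1.2}} .$$

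*Proof.* We begin with the argument of Nash (1958). For $v=P_t\delta_x$ we have $|\langle e_q,v\rangle|\le1$, so $\Pi(v)\le CK^D$. Also $\langle v,bv\rangle\le(P_tb)(x)$. By (10), with $\delta$ small, the field $\sum_zP_t(x,z)^2$ is $O(t^{-D/2+\varepsilon})$ in every $\|\cdot\|_{s'}$, $s'<\infty$.

Since $\lambda e^{-2t\lambda}\le e^{-t\lambda}/t$, the field $\sum_zd_t(x,z)^2=2\langle P_t\delta_x,MP_t\delta_x\rangle$ is $O(t^{-D/2-1+\varepsilon})$ in the same norms. For bounded $t$ these two fields are at most $1$ and $2M_{xx}$, and $M_{xx}$ has all moments. The sums over the other index satisfy $\sum_xP_t(x,z)^2\le1$ and $\sum_xd_t(x,z)^2\le\operatorname{Tr}M_z=2M_{zz}$.

Let $k$ be either kernel and take $s<r'<r$. Hölder's inequality gives

$$\Big(\sum_zk^2|W|^2\Big)^{1/2}\le\Big(\sum_zk^2\Big)^{1/2-1/r'}\Big(\sum_zk^2|W|^{r'}\Big)^{1/r'}. \tag{11}$$

Exchanging the sums over $x$ and $z$ shows that the last factor has $\|\cdot\|_{r'}$ norm at most $C\|W\|_r$. A second use of Hölder's inequality concludes, because $\frac32\cdot0.49>0.7$ and $\frac52\cdot0.49>1.2$. ∎

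We record a local version. Write $a^z(y)=a(y;X\setminus z)$ for a field computed without the particle $z$. Let $y_*$ be the particle of $X\setminus z$ nearest to $z$, with $a^z(y_*)=0$ if there is none. Let $f_1(x)=e^{-|x|^\nu/C}$. For $2\le s<r$, taking norms in the variable $z$,

$$\Big\|\Big(\sum_{y\ne z}f_1(y-z)\big(|a(y)|^2+|a^z(y)|^2\big)\Big)^{1/2}\Big\|_s+\|a^z(y_*)\|_s\le C\|a\|_r. \tag{12}$$

The first term is bounded by (11) with $k^2=f_1$, using Mecke's formula for $a^z$. For the second, $\mathbb E_0|a^z(y_*)|^s$ equals $\rho$ times the $\mathbb E_0$-average of $|a|^s$ weighted by the volume of the Voronoi cell. That volume has all moments bounded uniformly in $L$.

### B. Removing one particle

**Lemma 3.** *If $|\Phi(X)|\le C(1+\#X)$ and $2\le s<\infty$, then*

$$\mathbb E|\Phi-\mathbb E\Phi|^s\le C_s\,\mathbb E\Big(\sum_{z\in X}|\Phi(X)-\Phi(X\setminus z)|^2\Big)^{s/2}.$$

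*Proof.* Divide the torus into small cells and let $\mathcal F_i$ be generated by the first $i$ of them. Let $\nabla_i=\Phi(X)-\Phi(X\setminus\text{cell }i)$. The $i$-th martingale difference of $\Phi$ equals $\mathbb E[\nabla_i|\mathcal F_i]-\mathbb E[\nabla_i|\mathcal F_{i-1}]$.

Burkholder's inequality (Burkholder 1973) bounds the $L^s$ norm of a centered martingale by $C_s$ times that of its square function. Stein's inequality (Stein 1970) bounds the $L^s$ norm of $(\sum_i|\mathbb E[\nabla_i|\mathcal G_i]|^2)^{1/2}$ by $C_s$ times that of $(\sum_i|\nabla_i|^2)^{1/2}$, for any filtration $\mathcal G_i$. Apply both and let the mesh tend to zero, using dominated convergence. ∎

Fix $p$, write $F(t)=F(p,t)$, and put

$$u_t=P_te_p,\qquad v_t=u_t-F(t)e_p .$$

To compare $u_t$ with $u_t^z$, extend the latter to a function $\tilde u_t$ on $X$ by $\tilde u_t(z)=F(t)e_p(z)+\zeta$. The number $\zeta$ does not depend on the running time and will be chosen later. Then $(\partial_t+M)\tilde u_t=M_z\tilde u_t+\dot F(t)e_p(z)\delta_z$ and $\tilde u_0=e_p+\zeta\delta_z$. Therefore

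$$\tilde u_t-u_t=\zeta P_t\delta_z+\int_0^tP_\sigma\big[M_z\tilde u_{t-\sigma}+\dot F(t-\sigma)e_p(z)\delta_z\big]\,d\sigma. \tag{13}$$

We abbreviate $W_\sigma(z)=\langle\tilde u_{t-\sigma},M_z\tilde u_{t-\sigma}\rangle^{1/2}$.

**Proposition 4.** *For every finite $s$, $\ \|v_t\|_s\le C_s|p|$.*

The proof follows the scheme of Gloria and Otto (2011). It bounds the increments of $v$ by a power of $v$ smaller than one, and then bounds $v$ by its increments. The use of the heat kernel is close to Gloria *et al.* (2015) and de Buyer and Mourrat (2015).

*Proof.* Since $|v_t|\le2$, we may assume $|p|\le1$. We may also assume $s$ large. Put

$$\mu=\sup_{t\le L}\|v_t\|_s,\qquad m=s+\tfrac12,\qquad J=\mu^{1-1/m}|p|^{1/m}.$$

*Increments.* We have $\|Me_p\|_{2s}\le C|p|$. As $P_t$ is a contraction commuting with $M$, this and (2) give $\|Mv_t\|_{2s}+\|\partial_tv_t\|_{2s}\le C|p|$. We use Hölder's inequality in the form $\mathbb E_0|a|^{m-1}|a'|\le\|a\|_s^{m-1}\|a'\|_{2s}$. With $a=a'=v_t-v_{t-\sigma}$, and since $v_0=0$, it gives

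$$\|v_t-v_{t-\sigma}\|_m\le C\sigma^{1/m}J,\qquad \|v_t\|_m\le Ct^{1/m}J. \tag{14}$$

Let $\gamma_t(x)^m=\sum_yf(x-y)|v_t(x)-v_t(y)|^m$. For complex numbers, $\mathrm{Re}\,(|a|^{m-2}\bar a-|a'|^{m-2}\bar a')(a-a')\ge2^{2-m}|a-a'|^m$. Summation by parts then gives

$$\|\gamma_t\|_m^m\le C\,\mathbb E_0|v_t|^{m-1}|Mv_t|\le CJ^m. \tag{15}$$

*Effect of one particle.* Fix the final time $t$ and choose $\zeta=v_t^z(y_*)$ in (13). For $\tau=t-\sigma$ and $y\ne z$,

$$\tilde u_\tau(y)-\tilde u_\tau(z)=F(\tau)[e_p(y)-e_p(z)]+[v^z_\tau(y)-v^z_t(y)]+[v^z_t(y)-v^z_t(y_*)].$$

The last bracket is at most $f(y-y_*)^{-1/m}\gamma^z_t(y)$ in modulus. Since $|y-y_*|\le2|y-z|$, assumption (1) gives $f(y-z)f(y-y_*)^{-2/m}\le Cf_1(y-z)$ for large $m$. For $s<r<m$, the bounds (12), (14) and (15) yield

$$\|W_\sigma\|_r\le C|p|+C(1+\sigma)^{1/m}J,\qquad \|\zeta\|_r\le Ct^{1/m}J.$$

At a particle $x\ne z$, (13) gives

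$$|u_t^z(x)-u_t(x)|\le P_t(x,z)|\zeta|+\int_0^t\big[d_\sigma(x,z)W_\sigma(z)+P_\sigma(x,z)|\dot F(t-\sigma)|\big]\,d\sigma .$$

*Conclusion.* By translation invariance, $F(t)e_p(x)$ is the mean of $u_t(x)$ over the other particles. Lemma 3, Minkowski's inequality and Lemma 2 give

$$\|v_t\|_s\le C(|p|+J)+C\int_0^t(1+\sigma)^{-0.7}|\dot F(t-\sigma)|\,d\sigma .$$

By (2), $\int\dot F^2\le Cp^2\int|\dot F|\le Cp^2$. So the last integral is at most $C|p|$ by Cauchy–Schwarz. Hence $\mu\le C|p|+C\mu^{1-1/m}|p|^{1/m}$. As $\mu$ is finite, $\mu\le C|p|$. ∎

### C. Scattering amplitudes

**Proposition 5.** *The amplitude $\Phi=\langle e_q,P_te_p\rangle$ has mean $\rho VF(p,t)\,\delta_{pq}$, and*

$$\operatorname{Var}\Phi\le CV\,(1+t|p||q|)^2 .$$

*Proof.* Translating $X$ by $h$ multiplies $\Phi$ by $e^{i(p-q)\cdot h}$, which gives the mean.

Take $\zeta=0$ in (13) and pair it with $e_q$. The number $\langle e_q,\tilde u_t\rangle$ differs from $\Phi(X\setminus z)$ by at most one. The term with $\dot F$ contributes at most one. Hence

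$$|\Phi(X)-\Phi(X\setminus z)|\le2+\int_0^t\langle P_\sigma e_q,M_zP_\sigma e_q\rangle^{1/2}\,W_\sigma(z)\,d\sigma .$$

By Proposition 4 and (12), the two factors in the integrand have $\|\cdot\|_4$ norms at most $C|q|$ and $C|p|$. Lemma 3 with $s=2$ concludes. ∎

## V. The Brillouin peak

We now pass to the infinite system. The bounds (2) and Proposition 4 carry over by the coupling of Section II.

### A. Second moment

The variance of $\lambda$ under the probability measure proportional to $e^{-t\lambda}S_p(d\lambda)$ is $-\partial_tE(p,t)$.

**Proposition 6.** *For $t\ge1$ and $|p|\le t^{-1/2}$,*

$$0\le-\partial_tE(p,t)\le Ct^{-2-D/2+\varepsilon}. \tag{16}$$

*Proof.* For bounded $t$ this follows from (2). For large $t$ work first on the torus, and set

$$\tau=F_L(p,2t)/F_L(p,t),\qquad r=P_t(P_t-\tau)e_p .$$

All the amplitudes $\langle e_q,r\rangle$ have mean zero, including the one with $q=p$. Proposition 5 therefore gives $\mathbb E\,\Pi(r)\le CVK^Dt^{2\delta}$. Both $r$ and $(P_t-\tau)e_p$ are bounded pointwise by 2. Apply (10), average, and let $L\to\infty$:

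$$\int(e^{-t\lambda}-\tau)^2e^{-2t\lambda}S_p(d\lambda)\le Ct^{-D/2+(D+3)\delta}.$$

Write $\tau=e^{-t\lambda_0}$. By (2), both $\tau$ and $F(p,4t)$ are at least $1/C$. Moreover $|e^{-t\lambda}-\tau|\ge\tau\,t|\lambda-\lambda_0|\,e^{-t\lambda}$. This proves (16) at time $4t$, since $\delta$ is arbitrary. ∎

### B. The non-affine field

Let $\phi_t(x)$ be the mean displacement at time $t$ of the walk started at $x$, in a given configuration. Then

$$\phi_t=\int_0^tP_\sigma j\,d\sigma,\qquad j(x)=\sum_yf(y-x)(y-x),$$

and $\mathbb E_0\phi_t=0$ by reflection symmetry. Dividing Proposition 4 by $|p|$ and letting $p\to0$ gives $\sup_t\|\phi_t\|_s<\infty$, by Fatou's lemma.

The case $s=2$ shows that $\lambda^{-2}$ is integrable for the spectral measure of $j$. So $\phi_t$ converges in $\|\cdot\|_2$ to a solution $\phi$ of $M\phi=j$. Its components lie in $\mathcal A$, and it is covariant under rotations. The equation $M\phi=j$ is (5).

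By (5), $Y_t=Z_t+\phi(Z_t)-\phi(0)$ is a martingale. We use the Burkholder–Rosenthal inequality: for $n\ge2$, the $n$-th moment of $Y_t$ is at most $C_n$ times the mean of $\langle Y\rangle_t^{n/2}+\sum|\text{jumps}|^n$, where $\langle Y\rangle$ is the predictable quadratic variation. By stationarity this is $O(t^{n/2}+t)$. Hence the averaged $n$-th moment of $Z_t$ is $O(t^{n/2})$ for $t\ge1$.

Now $F$ is the average of $e^{ip\cdot Z_t}$, and $\partial_tF$ is the average of $e^{ip\cdot Z_t}\sum_yf(y-Z_t)(e^{ip\cdot(y-Z_t)}-1)$. Differentiating in $p$ and using the lower bound (2), we obtain for every $n$

$$|\partial_p^nE(p,t)|\le C_nt^{n/2}\qquad(t\ge1,\ |p|\le t^{-1/2}). \tag{17}$$

### C. The dispersion relation

Let $E_i(p)=E(p,4^i)$. Consider $G_i(\xi)=(E_i-E_{i+1})(2^{-i}\xi)$ on $|\xi|\le\frac12$. By (16), $|G_i|\le C2^{-i(D+2-\varepsilon)}$. By (17), each derivative of $G_i$ is bounded uniformly in $i$. The interpolation inequality $\|G^{(l)}\|_\infty\le C\|G\|_\infty^{1-l/n}\|G\|_{C^n}^{l/n}$, with $n$ large, gives for every $l$

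$$|\partial_p^{\,l}(E_i-E_{i+1})|\le C\,2^{-i(D+2-l-\varepsilon)}\qquad(|p|\le2^{-i-1}). \tag{18}$$

For $l\le D+1$, the $l$-th Taylor coefficient of $E_i$ at zero therefore converges, with error $O(2^{-i(D+2-l-\varepsilon)})$. Let $\Lambda$ be the polynomial with the limiting coefficients. It is even and vanishes at zero. We call its first two coefficients $c^2$ and $-\beta$.

Summing (18) with $l=D+2$ gives $|\partial_p^{D+2}E_i|\le C2^{i\varepsilon}$ on $|p|\le2^{-i}$. Taylor's formula then shows that $E_i-\Lambda=O(2^{-i(D+2-\varepsilon)})$ there. Using (16) between consecutive powers of 4,

$$|E(p,t)-\Lambda(p)|\le Ct^{-1-D/2+\varepsilon}\qquad(t\ge1,\ |p|\le t^{-1/2}). \tag{19}$$

The choice $t=p^{-2}$ proves (3).

### D. The sign of the dispersion

Take $p$ along the first axis, of length $k=2^{-n}$, and let $n\to\infty$. Here $\phi$ and $\phi_t$ denote first components. We compare two waves.

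The first is the plane wave in the strained equilibrium coordinates, $w(x)=e^{ik(x_1+\phi(x))}$. It has modulus one. By (5), in every norm $\|\cdot\|_s$,

$$Mw=\big(k^2U+O(k^3)\big)w. \tag{20}$$

With $\beta_0=\frac1{24}\mathbb E_0\sum_yf(y)\Delta_y^4$, its energy is

$$(w,Mw)=\mathbb E_0\sum_yf(y)(1-\cos k\Delta_y)=k^2\,\mathbb E_0U-\beta_0k^4+O(k^6). \tag{21}$$

The second is the normalized wave $\psi_t=F(p,t)^{-1/2}P_{t/2}e_p$ at time $t=k^{-2}$, which we call $\psi$. Put $E=\omega_P(k)^2$ and $r=(M-E)\psi$. Then $(\psi,r)=0$. By (16) and $D\ge3$, $\|r\|_2=o(k^3)$.

*The two waves agree to first order.* We claim that $h=w-\psi$ satisfies

$$\|h\|_4=o(k). \tag{22}$$

Indeed, $\partial_t\psi_t=-\frac12(M-E(p,t))\psi_t$ has squared norm $-\frac14\partial_tE(p,t)$. The function $E_i-E_{i+1}$ is even and vanishes at zero, so (18) with $l=2$ bounds it by $Ck^22^{-i(D-\varepsilon)}$ for $i<n$. By Cauchy–Schwarz in time,

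$$\|\psi_{4^{i+1}}-\psi_{4^i}\|_2\le2^i\,(E_i-E_{i+1})^{1/2}\le Ck\,2^{-i/3}.$$

For fixed $t$ we have $\psi_t=e_p(1+ik\phi_{t/2})+O(k^2)$, while $w=e_p(1+ik\phi)+O(k^2)$. Hence, for every $i$,

$$\limsup_{k\to0}\|h\|_2/k\le C2^{-i/3}+\|\phi_{4^i/2}-\phi\|_2 .$$

So $\|h\|_2=o(k)$. Proposition 4 and (2) give $\psi=e_p+O(k)$ in every norm, whence $\|h\|_8=O(k)$. Interpolation proves (22).

*Two expressions for the energy difference.* Let $R=(w,(M-E)w)$. We use $w=\psi+h$, $(\psi,r)=0$, $E=O(k^2)$ and $(h,r)=o(k^4)$. They give

$$R=(h,Mh)+o(k^4),\qquad R=((M-E)w,h)+o(k^4). \tag{23}$$

By (20) and (22), the second formula gives $R=o(k^3)$. Comparing (3) with (21), we conclude that $c^2=\mathbb E_0U$ and that $R=(\beta-\beta_0)k^4+o(k^4)$. It also follows that

$$(M-E)w=k^2e_p\,(U-c^2)+O(k^3). \tag{24}$$

Write $h=k^2e_p\chi_k$. Then $\chi_k\in\mathcal A$ and $\|\chi_k\|_4=o(1/k)$. The square roots of $(e_p\chi_k,Me_p\chi_k)$ and $(\chi_k,M\chi_k)$ differ by at most $Ck\|\chi_k\|_4=o(1)$. Thus (23) and (24) give

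$$(\chi_k,M\chi_k)\to\beta-\beta_0,\qquad (U-c^2,\chi_k)\to\beta-\beta_0 .$$

Taking $a=\chi_k$ shows that the supremum in (6) is at least $\beta-\beta_0$.

For the converse fix $a\in\mathcal A$. Pair the identity $(M-E)h=(M-E)w-r$ with $e_pa$ and divide by $k^2$. Since $M(e_pa)=e_pMa+O(k)$, we get $(Ma,\chi_k)\to(a,U-c^2)$. Therefore

$$2\,\mathrm{Re}\,(a,U-c^2)-(a,Ma)=\lim\big[(\chi_k,M\chi_k)-(\chi_k-a,M(\chi_k-a))\big]\le\beta-\beta_0 .$$

This proves (6).

*Positivity.* If $c=0$, then $y_1=\phi(0)-\phi(y)$ for all $y\in X$, because $f>0$. Sum the absolute values over $|y|\le\ell$ and average. The left side grows like $\ell^{D+1}$, while the right side is $O(\ell^D)$. So $c>0$.

Finally let $\boldsymbol\Delta_y$ be the full vector whose first component is $\Delta_y$. Isotropy and Cauchy–Schwarz give

$$24\beta_0=\frac{3}{D(D+2)}\,\mathbb E_0\sum_yf(y)|\boldsymbol\Delta_y|^4\ \ge\ \frac{3}{D(D+2)}\,\frac{(2Dc^2)^2}{\omega_E^2}.$$

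The supremum in (6) is nonnegative, so (7) follows. Theorem 2 is proved. ∎

## VI. Counting the modes

For a Hermitian matrix $Q$, let $n_>(Q)$ and $n_\ge(Q)$ be the numbers of its positive and nonnegative eigenvalues. We use a finite-dimensional form of the Birman–Schwinger bound (Schwinger 1961).

**Lemma 7.** *Let $Q=\operatorname{diag}(m_p)+\Xi$ be Hermitian, with $m_p$ real. Let $I$ be a set of indices on which the $m_p$ are nonzero and have a common sign. Then $Q$ has at least*

$$\#I-\sum_{p,q\in I}\frac{|\Xi_{pq}|^2}{|m_pm_q|}$$

*eigenvalues of that sign.*

*Proof.* The restriction of $Q$ to $I$ is congruent to $\pm(1+\Xi')$, where $|\Xi'_{pq}|=|\Xi_{pq}|/\sqrt{|m_pm_q|}$. At most $\operatorname{Tr}\Xi'^2$ eigenvalues of $\Xi'$ are $\le-1$. ∎

In our application $m_p$ vanishes linearly on the sphere $|p|=p_\omega$. The sums over $p$ and $q$ will then diverge only logarithmically.

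**Trial waves.** Let $\omega$ be small. Set $t=\omega^{-2}$, $K=t^{-1/2+\delta}$ and $t'=K^{-2}$. We work on the torus and send $L\to\infty$ at fixed $\omega$. The number of modes with frequency at most $\omega$ is $n_\ge(A)$, where $A=P_t-e^{-1}$. For $|p|\le K$ define

$$\theta(\lambda)=e^{-t\lambda}+t^{-\delta}e^{-t'\lambda},\qquad \varphi_p=\theta(M)e_p,\qquad \tau_p=e^{-t\Lambda(p)},\qquad r_p=(P_t-\tau_p)\varphi_p .$$

The second term of $\theta$ keeps $\varphi_p$ from being too small near $|p|=K$. Introduce the matrices

$$Q^-_{qp}=\frac{\langle\varphi_q,A\varphi_p\rangle}{\rho V},\qquad Q^+_{qp}=Q^-_{qp}+4e\,\frac{\langle r_q,r_p\rangle}{\rho V}.$$

**Reduction to the trial waves.** Let $\mathcal B=\{x:b(x)>0\}$, with $b$ as in Lemma 1. We claim that

$$n_>(Q^-)\le n_\ge(A)\le n_\ge(Q^+)+\#\mathcal B. \tag{25}$$

The first inequality is the variational principle.

For the second, let $\mathcal Y$ be the orthogonal complement of all the $\varphi_p$ and of all the $\theta(M)\delta_x$ with $x\in\mathcal B$. If $y\in\mathcal Y$, then $v=\theta(M)y$ vanishes on $\mathcal B$ and has $\Pi(v)=0$. Since $\lambda\theta(\lambda)^2\le2/t$, inequality (9) gives

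$$\|P_ty\|^2\le\|v\|^2\le t^{1-\delta}\langle v,Mv\rangle\le2t^{-\delta}\|y\|^2 .$$

So $\langle y,Ay\rangle\le-\|y\|^2/(2e)$ for large $t$.

Let $\varphi=\sum a_p\varphi_p$ and $r=\sum a_pr_p$. Because $y$ is orthogonal to every $\varphi_p$, we have $\langle y,A\varphi\rangle=\langle y,r\rangle$. Consequently

$$\langle\varphi+y,A(\varphi+y)\rangle\le\rho V\,a^*Q^-a+2\|y\|\,\|r\|-\frac{\|y\|^2}{2e}\le\rho V\,a^*Q^+a-\frac{\|y\|^2}{4e}.$$

Restrict $a$ to the negative spectral subspace of $Q^+$. The vectors $\varphi+y$ then form a space of codimension at most $n_\ge(Q^+)+\#\mathcal B$, on which $A$ is negative definite. This proves (25).

**Fluctuations of $Q^\pm$.** Each entry is a combination of a bounded number of amplitudes $\langle e_q,P_\sigma e_p\rangle/(\rho V)$, with $\sigma\le4t$ and bounded deterministic coefficients. By Proposition 5,

$$Q^\pm=\operatorname{diag}(m^\pm_p)+\Xi^\pm,\qquad \mathbb E|\Xi^\pm_{pq}|^2\le Ct^{4\delta}/V, \tag{26}$$

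where $m^\pm_p=\mathbb E\,Q^\pm_{pp}$.

**Means of $Q^\pm$.** Let $G(\lambda)=\theta(\lambda)^2(e^{-t\lambda}-\tau_p)^l$, with $l=1$ or $2$. The function $e^{t'\lambda}G(\lambda)$ vanishes at $\lambda=\Lambda(p)\ge0$. Its first two derivatives are $O(t)$ and $O(t^2)$ on $[0,\infty)$. Expand it around $\Lambda(p)$, and use (16) and (19) at time $t'$. This gives

$$\Big|\int G\,dS_p\Big|\le C\,(t/t')^2\,t'^{-D/2+\delta}\le Ct^{-D/2+(D+5)\delta}.$$

Since $F_L-F\to0$ uniformly in $p$, for large $L$ we obtain

$$m_p^\pm=(\tau_p-e^{-1})\int\theta^2dS_p+O\big(t^{-D/2+(D+5)\delta}\big).$$

By (2), $\int\theta^2dS_p\ge t^{-2\delta}F(p,2t')\ge t^{-2\delta}/C$. Since $c>0$, the derivative $\Lambda'(p)$ is comparable to $p$ on $[0,K]$. So $\tau_p-e^{-1}$ has the sign of $p_\omega-|p|$, and its modulus is at least $s_p/C$, where

$$s_p=\min\big(1,\ \big|\,|p|/p_\omega-1\big|\big).$$

Put $\eta=t^{-D/2+(D+8)\delta}$ and

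$$I_{\rm in}=\{|p|\le(1-\eta)p_\omega\},\qquad I_{\rm out}=\{(1+\eta)p_\omega\le|p|\le K\}.$$

Then $m_p^\pm$ is positive on $I_{\rm in}$ and negative on $I_{\rm out}$. On both sets $|m_p^\pm|\ge t^{-2\delta}s_p/C$. For large $L$, comparison with an integral gives

$$\sum_{p\in I_{\rm in}\cup I_{\rm out}}\frac1{|m_p^\pm|}\le CV\,t^{2\delta}K^D\log t. \tag{27}$$

**End of the proof.** Apply Lemma 7 to $Q^-$ on $I_{\rm in}$ and to $Q^+$ on $I_{\rm out}$. By (26) and (27), in both cases the mean of the double sum is at most

$$CV\,t^{8\delta}K^{2D}\log^2t\le CV\,t^{-D+(2D+9)\delta}.$$

The same bound holds for $\mathbb E\,\#\mathcal B$, by Lemma 1. It also holds for the number of momenta between $I_{\rm in}$ and $I_{\rm out}$, which is at most $CV\eta\,\omega^D$. Hence (25) gives, for large $L$,

$$\Big|N_L(\omega)-\frac{\#\{p:|p|\le p_\omega\}}{\rho V}\Big|\le C\,\omega^{2D-(4D+18)\delta}.$$

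Letting $L\to\infty$ proves (4) at the continuity points of $N$, since $\delta$ is arbitrary. Right continuity extends it to all small $\omega$. Theorem 1 is proved. ∎

## VII. The Gaussian case

The model of Grigera *et al.* (2001) has $D=3$ and $f(r)=e^{-r^2/2}$. It satisfies (1) with $\nu=2$, and $\omega_E^2=(2\pi)^{3/2}\rho$. At every density, therefore,

$$\omega_P(p)=cp-\frac{\beta}{2c}\,p^3+O(p^{4-\varepsilon}),$$

$$N(\omega)=\frac{\omega^3}{6\pi^2\rho c^3}+\frac{\beta\,\omega^5}{4\pi^2\rho c^7}+O(\omega^{6-\varepsilon}). \tag{28}$$

The cactus approximation departs from the Debye law below $\rho\approx0.6$. By (28), the exact low-frequency spectrum keeps the same form there.

The DOS corresponding to (28) is

$$g(\omega)\simeq\frac{\omega^2}{2\pi^2\rho c^3}\Big(1+\frac{5\beta}{2c^4}\,\omega^2\Big),\qquad \frac{5\beta}{2c^4}\ge\frac{3}{4\,\omega_E^2}. \tag{29}$$

We do not prove (29) pointwise. By (28), it gives the excess number of modes in $(\omega,\omega+h]$ with vanishing relative error, provided $\omega^{2-a}\le h\le\omega$ for some fixed $a>0$.

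The harmonic specific heat per particle, with $\hbar=k_B=1$, is $\int\Psi(\omega/T)\,dN(\omega)$, where $\Psi(x)=x^2e^x/(e^x-1)^2$. Integrating by parts and inserting (28),

$$\frac{C_V(T)}{T^3}=\frac{2\pi^2}{15\rho c^3}+\frac{20\pi^4\beta}{21\rho c^7}\,T^2+O(T^{3-\varepsilon}).$$

Since $C_V\le1$, this ratio has a hump above the Debye level at every density.

Grigera *et al.* (2001) asked of a Boson peak that it lie where the dispersion is still linear. Theorem 1 shows how the two properties are tied at low frequency:

$$\frac{N(\omega_P(p))}{N_{\rm Deb}(\omega_P(p))}=\Big(\frac{cp}{\omega_P(p)}\Big)^3+O(p^{3-\varepsilon}).$$

To leading order, the relative excess of $N$ is three times the relative softening. The non-phononic count in the sense of Lerner and Bouchbinder (2026), taken with the dispersion relation $\omega_P$, is $O(\omega^{6-\varepsilon})$. An additional population with DOS proportional to $\omega^4$ would contribute $\omega^5$ to this count, and is thus excluded. This reconciles the $\omega^4$ term of Vogel and Fuchs (2023) with the absence of quasi-localized modes in the simulations of Baumgärtel *et al.* (2024).

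## VIII. Conclusions and outlooks

For scalar vibrations of Poisson particles with the positive springs (1), in dimension $D\ge3$, the number of low-frequency modes is given by the count of plane waves with relative error $\omega^{D-\varepsilon}$. Up to $\varepsilon$, this is the relative linewidth predicted by Rayleigh scattering. The first correction to the dispersion relation is always a softening. An excess over the Debye law therefore needs neither transverse modes, nor correlated positions, nor a nearby instability.

The results are asymptotic at fixed density. They show that $N/N_{\rm Deb}$ has a maximum above one, but they give neither its position nor its height. The frequency $\omega_P$ is a centroid, and we make no claim about the shape of the Brillouin line.

Section VI uses the model only through Lemma 1, Proposition 5 and the bounds (2), (16) and (19). It may therefore be useful for correlated positions and for vector displacements. In the vector case two steps would need new ideas: Proposition 4 relies on the maximum principle, and the sign of $\beta$ relies on a scalar trial wave of constant modulus.
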